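# Regularizable and nonregularizable triple-hierarchical constrained pseudoinverses

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained pseudoinverse of a bounded linear operator $A$ between Hilbert spaces can always be approximated stably from noisy data. Its triple-hierarchical version applies a monotone criterion to the solutions of $Ax=b$ in a closed convex set $K$, and then breaks ties by a strongly convex function. We show that this extra level can make stable approximation impossible, even though all operators and the noise level are known.

Whenever the equation on $K$ is both nonunique and unstable modulo the null space, there is a bounded closed convex set $C$ such that no method converges for all attainable $b$, even weakly, to a solution nearest to $C$. The same failure occurs for total variation inpainting of a fixed rectangular hole. It also occurs for $L^1$ and Huber minimization on a bounded domain, with any compact operator whose null space is nontrivial and finite-dimensional.

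In the other direction, the relaxed hybrid steepest-descent method, with suitable data-independent step sizes and stopping rule, is a regularization if $K$ is the whole space and $A$ has closed range, or if $A(K)$ is a countable union of polytopes. Hence the unconstrained problem is regularizable for all inverse strongly monotone criteria exactly when $A$ is injective or has closed range. For compact $A$ and the positive cone of $L^2$, this holds exactly when $A$ is injective or has finite rank.

**AMS Subject Classifications:** 47A52; 65J20; 49J40; 47H09.

**Keywords:** triple-hierarchical constrained optimization, constrained pseudoinverse, regularizability, relaxed hybrid steepest-descent method, total variation

## 1 Introduction

Let $H$ and $G$ be real Hilbert spaces. For a closed convex set $C\subset H$ and an operator $F:H\to H$, write

$$\mathrm{VI}(C,F):=\{x^*\in C:\langle Fx^*,x-x^*\rangle\ge0,\ \forall x\in C\}.$$

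Let $A:H\to G$ be bounded and linear, with null space $N(A)$, and let $K\subset H$ be nonempty, closed and convex. For $b\in A(K)$ put $S_b:=\{x\in K:Ax=b\}$. If $\gamma>0$ and $\gamma\|A\|^2<2$, then $S_b$ is the fixed point set of the nonexpansive mapping

$$T_bx:=P_K\big(x-\gamma A^*(Ax-b)\big).$$

We consider only attainable data $b$. Least-squares data reduce to this case by projection onto $\overline{A(K)}$, which does not increase the noise.

Yamada [1] and Xu and Kim [2] used the hybrid steepest-descent method to minimize a strongly convex function over $S_b$, that is, to evaluate the constrained generalized pseudoinverse. Iiduka [3] studied variational inequalities with a third level. Zeng, Wong and Yao [4] combined the two subjects in the following problem.

**Problem I** (see [4, Section 4]). Assume that

- (i) $A_1:H\to H$ is $\alpha$-inverse strongly monotone, that is, $\alpha>0$ and $\langle A_1x-A_1y,x-y\rangle\ge\alpha\|A_1x-A_1y\|^2$ for all $x,y$;
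- (ii) $\theta:H\to\mathbf R$ has a $\beta$-strongly monotone and $L$-Lipschitz gradient $\theta'$.

Put $M_b:=\mathrm{VI}(S_b,A_1)$ and $\mathcal D:=\{b\in A(K):M_b\ne\emptyset\}$. For $b\in\mathcal D$, find the unique point $\Phi(b)$ of $\mathrm{VI}(M_b,\theta')$.

We call $\Phi:\mathcal D\to H$ the *triple-hierarchical constrained pseudoinverse*. The iteration proposed for it is

$$y_n=T_b(x_n-\lambda_nA_1x_n),\qquad x_{n+1}=y_n-\mu\alpha_n\theta'(y_n).\tag{1.1}$$

**Theorem ZWY** (see [4, Theorem 4.1]). Let $\mu\in(0,2\beta/L^2)$, $\alpha_n\in(0,1]$ and $\lambda_n\in(0,2\alpha]$, with $\lambda_n\le\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that each of the two sequences has bounded variation or has consecutive ratios tending to $1$. Then $\{x_n\}$ is bounded. If also $\|x_n-y_n\|=o(\lambda_n)$, then $x_n\to\Phi(b)$.

The last hypothesis can hold for at most one $b\in\mathcal D$; see Remark 3.2. Other results for three levels use error bounds, or parameters adapted to the individual problem [5-7]. A pseudoinverse, however, is applied to data that are not known exactly. This leads to the basic question of regularization theory [8].

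**Problem II.** Given $A,K,A_1,\theta$, decide whether there are mappings $R_\delta:G\to H$, $\delta>0$, such that

$$\lim_{\delta\to0}\ \sup_{\|\tilde b-b\|\le\delta}\|R_\delta\tilde b-\Phi(b)\|=0,\quad\forall b\in\mathcal D.\tag{1.2}$$

If so, $\Phi$ is called *regularizable*. The mappings $R_\delta$ need not be continuous or computable, and no rate is required.

For $A_1=0$ the answer is always positive [9]. For $A_1=\nabla f$, and for nonsmooth convex penalties $f$, the usual theory of Tikhonov regularization gives convergence to points of $M_b$ along subsequences. It gives convergence of the whole family when $M_b$ is a singleton [10]. The third level is meant to remove this ambiguity.

Vinokurov [11] related regularizability to the first Baire class. Menikhes [12] found an integral operator on the nonreflexive space $C[0,1]$ whose inverse is not regularizable. More recent negative results for fixed point and convex problems concern computability [13], the attainment of a prescribed accuracy [14], or a fixed number of iterations [15]. They do not exclude (1.2).

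This article proves the following results.

- **(a)** If the equation on $K$ is nonunique and unstable modulo $N(A)$, then for some $A_1=I-P_C$ no selection $b\mapsto\Psi(b)\in M_b$ is regularizable, even weakly (Theorem 3.1). In particular, no choice of $\theta$ helps.
- **(b)** Iteration (1.1), suitably tuned and stopped, regularizes $\Phi$ if $K=H$ and $A$ has closed range, or if $A(K)$ is a countable union of polytopes (Theorem 3.2).
- **(c)** We determine the operators for which every $\Phi$ is regularizable, both for $K=H$ and for compact operators with $K=L^2_+$ (Theorems 4.1 and 4.2). We also determine the compact sets $A(K)\subset\mathbf R^m$ that guarantee this property (Theorem 4.3).
- **(d)** The failure in (a) occurs for the $L^1$ and Huber penalties on a bounded domain whenever $K=H$, $A$ is compact and $0<\dim N(A)<\infty$. It also occurs for total variation inpainting of a fixed rectangle. For weighted $\ell^1$ and bounded quadratic penalties with $K=H$, it never occurs (Theorems 4.4-4.6).

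To our knowledge, nonregularizability of this kind has not been observed before. The negative results concern convergence to a point, and they do not rule out that the distance to $M_b$ tends to zero. We do not classify all pairs $(A,K)$.

Section 2 collects the tools, Section 3 proves (a) and (b), and Section 4 proves (c) and (d).

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$. A *selection* is a mapping $\Psi:\mathcal D\to H$ with $\Psi(b)\in M_b$ for all $b$. It is *weakly regularizable* if there are mappings $R_\delta$ such that $R_{\delta_k}b_k\rightharpoonup\Psi(b)$ whenever $b\in\mathcal D$, $\delta_k\to0$ and $\|b_k-b\|\le\delta_k$. A *polytope* is the convex hull of a finite set.

**Proposition 2.1** (see [16]). Let $C\subset H$ be nonempty, closed and convex.

- (i) If $F$ is monotone and Lipschitz, then $\mathrm{VI}(C,F)$ is closed and convex. It is a singleton if $F$ is strongly monotone, and it equals $\operatorname{Argmin}_Cf$ if $F=\nabla f$.
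- (ii) $P_C$ and $I-P_C$ are $1$-inverse strongly monotone, and $I-P_C$ is the gradient of $\frac12\operatorname{dist}(\cdot,C)^2$.
- (iii) $I-tA_1$ is nonexpansive for $0\le t\le2\alpha$, and $I-t\theta'$ is nonexpansive for $0\le t\le2\beta/L^2$.

**Proposition 2.2** (a consequence of Lyapunov's theorem [17, Theorem 5.5]). Given finitely many integrable functions $g_i$ on a measurable set $E\subset\mathbf R^d$, there is a measurable $r:E\to\{-1,1\}$ with $\int_Erg_i=0$ for all $i$.

**Lemma 2.1.** There is $\kappa>0$ such that, for all $b\in A(K)$, $x^*\in S_b$ and $z\in H$,

$$\|T_bz-x^*\|^2\le\|z-x^*\|^2-2\kappa\big(\|z-T_bz\|+\|AT_bz-b\|\big)^2.$$

**Proof.** Put $v:=z-\gamma A^*(Az-b)$. Then

$$\begin{aligned}\|T_bz-x^*\|^2&\le\|v-x^*\|^2-\|v-T_bz\|^2\\&\le\|z-x^*\|^2-\gamma(2-\gamma\|A\|^2)\|Az-b\|^2-\|v-T_bz\|^2.\end{aligned}$$

Both $\|z-T_bz\|$ and $\|AT_bz-b\|$ are bounded by a fixed multiple of $\|Az-b\|+\|v-T_bz\|$. $\square$

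The next lemma rests on the local conical structure of polytopes, as in [18].

**Lemma 2.2.** Let $P\subset A(K)$ be a polytope and let $b_j\to b$ in $P$. Then every $x\in S_b$ is the strong limit of points $x_j\in S_{b_j}$.

**Proof.** Near $b$, the polytope coincides with a cone with vertex $b$. Hence $b_j=(1-t_j)b+t_jb_j'$ with $b_j'\in P$, $t_j\in[0,1]$ and $t_j\to0$. Choose a preimage in $K$ of each vertex of $P$, and choose $v_j$ in the convex hull of these preimages with $Av_j=b_j'$. Then $x_j:=(1-t_j)x+t_jv_j$ has the required properties. $\square$

Let $\mathcal C$ be the Cantor space of all subsets of $\{1,2,\dots\}$, with the product topology. The elements of $\sigma\in\mathcal C$ are listed as $\sigma(1)<\sigma(2)<\cdots$, and $|\sigma|$ is their number. The following obstruction is a form of the Baire class argument of [11]. It applies to any family of nonempty sets $M_b\subset H$, $b\in\mathcal D$.

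**Lemma 2.3.** Let $\sigma\mapsto b_\sigma$ be continuous from $\mathcal C$ into $\mathcal D$. Suppose that a continuous affine function $\ell$ on $H$ and a number $\eta>0$ satisfy

$$(-1)^{|\sigma|}\ell(x)\ge\eta\quad\text{for all finite }\sigma\text{ and all }x\in M_{b_\sigma}.$$

Then no selection is weakly regularizable.

**Proof.** Suppose that $R_\delta$ weakly regularizes a selection $\Psi$. We choose integers $j_1<j_2<\cdots$ recursively, and write $\sigma_k:=\{j_1,\dots,j_k\}$ and $\sigma_0:=\emptyset$.

Given $\sigma_k$, convergence for the exact datum $b_{\sigma_k}$ provides $\delta_k\in(0,2^{-k})$ with

$$(-1)^k\ell(R_{\delta_k}b_{\sigma_k})\ge\eta/2.\tag{2.1}$$

Take $j_{k+1}$ so large that $\|b_\tau-b_{\sigma_k}\|\le\delta_k$ whenever $\tau$ agrees with $\sigma_k$ below $j_{k+1}$.

For $\tau:=\{j_1,j_2,\dots\}$, this inequality holds for every $k$. Therefore $\ell(R_{\delta_k}b_{\sigma_k})\to\ell(\Psi(b_\tau))$, which contradicts (2.1). $\square$

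## 3 Nonregularizability and a relaxed hybrid steepest-descent algorithm

Let $Q$ be the orthogonal projection onto $N(A)^\perp$. The ordinary constrained pseudoinverse returns the solution nearest to a point. The first theorem shows what can happen when this point is replaced by a convex set.

**Theorem 3.1.** Assume that

- (i) $A$ is not injective on $K$;
- (ii) there is a bounded sequence $\{v_j\}\subset K$ such that $\{Av_j\}$ converges strongly and $\{Qv_j\}$ does not.

Then there is a nonempty bounded closed convex set $C\subset H$ such that, for $A_1=I-P_C$, we have $\mathcal D=A(K)$ and no selection is weakly regularizable. In particular, $\Phi$ is not regularizable for any $\theta$.

**Proof.** For any such $C$, the set $M_b$ consists of the minimizers of the coercive convex function $\operatorname{dist}(\cdot,C)$ on $S_b$. Hence $\mathcal D=A(K)$. We construct $C$ in four steps.

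**Step 1.** After a translation, there are $e\in N(A)\setminus\{0\}$, $\rho>0$ and a bounded sequence $u_0,u_1,\dots$ such that $Au_j\to0$, $|\langle u_j,e\rangle|\le\|e\|^2/2$, and

$$\sum_jt_ju_j\pm e\in K\quad\text{if }t_j\ge0\text{ and }\sum_jt_j\le1,\tag{3.1}$$

$$\Big\|\sum_jt_jQu_j\Big\|^2\ge\frac{\rho^2}2\max_jt_j^2\quad\text{for all finitely supported real }(t_j).\tag{3.2}$$

Indeed, all weak cluster points of $\{v_j\}$ have the same image under $A$, and hence under $Q$. By (ii), we may pass to a subsequence with $v_j\rightharpoonup v\in K$ and $\|Q(v_j-v)\|\ge2\rho>0$. Put $u_j:=(v_j-v)/2$. Then $u_j\rightharpoonup0$ and $Au_j\to0$.

By (i), there are $p\in K$ and $e\in N(A)\setminus\{0\}$ with $p\pm2e\in K$. Translate $K$, and the data with it, so that $(p+v)/2=0$. Then (3.1) follows from

$$\sum_jt_ju_j\pm e=\frac12(p\pm2e)+\frac12\Big(\big(1-\sum_jt_j\big)v+\sum_jt_jv_j\Big).$$

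Since $u_j\rightharpoonup0$, a further subsequence satisfies the bound on $\langle u_j,e\rangle$ and also $\sum_{i\ne j}|\langle Qu_i,Qu_j\rangle|\le\rho^2/2$. Expanding the square gives (3.2).

**Step 2.** Put

$$x_\sigma:=\sum_i2^{-i}u_{\sigma(i)}\in K,\qquad b_\sigma:=Ax_\sigma\qquad(\sigma\in\mathcal C).$$

Then $\sigma\mapsto b_\sigma$ is continuous, while for finite $\sigma\ne\tau$,

$$\|Qx_\sigma-Qx_\tau\|\ge\rho\,2^{-|\sigma|-2}.\tag{3.3}$$

Indeed, if $\sigma$ and $\tau$ agree on $\{1,\dots,m\}$, then $\|b_\sigma-b_\tau\|\le2\sup_{j>m}\|Au_j\|$. For (3.3), let $j$ be the least integer that belongs to exactly one of $\sigma,\tau$. The coefficient of $u_j$ in $x_\sigma-x_\tau$ is $\pm2^{-i}$ with $i\le|\sigma|+1$, and (3.2) applies.

**Step 3.** We define $C$. By (3.2), $Qu_0$ lies outside the closed span of $\{Qu_j:j\ge1\}$. Choose $w\in N(A)^\perp$ orthogonal to this span, with $\|w\|=2$. For finite $\sigma$, set

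$$\omega_\sigma:=\frac{Qx_\sigma+w}{\|Qx_\sigma+w\|},\qquad d_\sigma:=\|Qx_\sigma+w\|-1>0,\qquad c_\sigma:=x_\sigma+(-1)^{|\sigma|}e-d_\sigma\omega_\sigma.$$

Let $C$ be the closed convex hull of all the points $c_\sigma$. It is bounded, and $Qc_\sigma+w=\omega_\sigma$.

**Step 4.** For finite $\sigma$, we have $M_{b_\sigma}=\{x_\sigma+(-1)^{|\sigma|}e\}$.

Indeed, $Qx_\tau+w=4\omega_\tau/\langle\omega_\tau,w\rangle$ is a continuous function of $\omega_\tau$. By (3.3), there is therefore $\varepsilon>0$ with $\langle\omega_\sigma,\omega_\tau\rangle\le1-\varepsilon$ for all finite $\tau\ne\sigma$.

Put $\psi(x):=\langle\omega_\sigma,x+w\rangle$. Since $\omega_\sigma\in N(A)^\perp$, we have $\psi(c_\tau)=\langle\omega_\sigma,\omega_\tau\rangle$. Thus

$$\|c-c_\sigma\|\le\varepsilon^{-1}\operatorname{diam}(C)\,(1-\psi(c))$$

for every $c=c_\tau$. This inequality defines a closed convex set, so it holds on all of $C$. In particular, $\psi\le1$ on $C$, with equality only at $c_\sigma$.

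On $S_{b_\sigma}$ the function $\psi$ equals $1+d_\sigma$. Hence, for $x\in S_{b_\sigma}$ and $c\in C$,

$$\|x-c\|\ge\langle\omega_\sigma,x-c\rangle=\psi(x)-\psi(c)\ge d_\sigma.$$

Equality holds throughout exactly when $c=c_\sigma$ and $x=c_\sigma+d_\sigma\omega_\sigma=x_\sigma+(-1)^{|\sigma|}e$. This point belongs to $S_{b_\sigma}$ by (3.1), which proves the claim.

Finally, $|\langle e,x_\sigma\rangle|\le\|e\|^2/2$. So Lemma 2.3 applies with $\ell=\langle e,\cdot\rangle$ and $\eta=\|e\|^2/2$. $\square$

**Remark 3.1.** For this $A_1$, no data-independent starting point and step sizes make (1.1) converge weakly to a point of $M_b$ for every exact $b\in A(K)$. Indeed, $x_n$ is a Lipschitz function of $b$, with some constant $L_n$. Stopping at $n(\delta)\to\infty$ with $\delta L_{n(\delta)}\to0$ would weakly regularize the limit.

We turn to the positive direction. In contrast with Theorem ZWY, the following algorithm has $\alpha_n/\lambda_n\to0$, as in [6,7].

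**Algorithm 3.1.**

**Step 0.** Fix a datum $\tilde b\in G$, a point $x_0\in H$, a number $\mu\in(0,2\beta/L^2)$ and a null sequence $\{\varepsilon_n\}\subset(0,1]$. Put

$$\lambda_n:=\min\{1,\alpha\}(n+1)^{-1/2},\qquad\alpha_n:=\varepsilon_n\lambda_n.$$

**Step 1.** For $n=0,1,\dots$, compute

$$y_n:=T_{\tilde b}(x_n-\lambda_nA_1x_n),\qquad x_{n+1}:=y_n-\mu\alpha_n\theta'(y_n).$$

We write $x_n(\tilde b)$ to show the dependence on the datum.

**Theorem 3.2.** Assume one of the following:

- (i) $A_1=0$;
- (ii) $K=H$ and $A$ has closed range;
- (iii) $A(K)$ is a countable union of polytopes.

Then there is a sequence $\{\varepsilon_n\}$, depending only on $A,K,A_1,\theta$, such that Algorithm 3.1 has the following properties for every $x_0$:

- (a) $x_n(b)\to\Phi(b)$ for every $b\in\mathcal D$;
- (b) if $n(\delta)\to\infty$ and $\delta n(\delta)\to0$ as $\delta\to0$, then $R_\delta\tilde b:=x_{n(\delta)}(\tilde b)$ satisfies (1.2).

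**Proof.** The argument has four steps.

**Step 1.** There are numbers $W_k\ge1$ such that, for each $b\in\mathcal D$ and all $k$ beyond an index depending on $b$,

$$\langle A_1\Phi(b),\Phi(b)-x\rangle\le\frac{1+\|x-\Phi(b)\|}k+W_k\|Ax-b\|,\quad\forall x\in K.\tag{3.4}$$

Indeed, in cases (i) and (ii) the vector $A_1\Phi(b)$ lies in the range of $A^*$, so $W_k=k$ suffices.

In case (iii), write $\mathcal D=\bigcup_{i\ge1}\mathcal D_i$, where each $\mathcal D_i$ lies in a polytope $P_i\subset A(K)$ and $\Phi$ is bounded on $\mathcal D_i$. It is enough to find, for fixed $i$ and $k$, a constant $W_{ik}\ge1$ that works on all of $\mathcal D_i$. One then takes $W_k:=\max_{i\le k}W_{ik}$.

Suppose there is no such constant. Then there are $b_j\in\mathcal D_i$ and $v_j\in K$ that violate (3.4) with $j$ in place of $W_k$. Put $p_j:=\Phi(b_j)$ and $g_j:=A_1p_j$. Replacing $v_j$ by $p_j+(v_j-p_j)/(1+\|v_j-p_j\|)$, we obtain

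$$\|v_j-p_j\|\le1,\qquad\langle g_j,p_j-v_j\rangle>\frac1k+j\|Av_j-b_j\|.\tag{3.5}$$

The sequences $p_j,g_j,v_j$ are bounded, so $Av_j-b_j\to0$. Along a subsequence, $b_j\to b\in P_i$, $p_j\rightharpoonup p\in S_b$ and $v_j\rightharpoonup v\in S_b$. Since $p_j\in\mathrm{VI}(S_{b_j},A_1)$, Lemma 2.2 gives

$$\limsup_j\langle g_j,p_j-x\rangle\le0,\quad\forall x\in S_b.$$

Take $x=p$. From $\alpha\|g_j-A_1p\|^2\le\langle g_j-A_1p,p_j-p\rangle$ we see that $g_j\to A_1p$ strongly. Hence $\langle g_j,v-v_j\rangle\to0$, and the choice $x=v$ contradicts (3.5). This proves the claim.

Now choose positive integers $k_n\to\infty$ with $k_nW_{k_n}^2\le(n+1)^{1/2}$ for large $n$, and put $\varepsilon_n:=k_n^{-1/2}$. Then $\varepsilon_n\ge(n+1)^{-1/4}$ eventually, and so

$$\sum_n\alpha_n=\infty,\qquad\lambda_nW_{k_n}^2\le\varepsilon_n^2\ \text{ for large }n.\tag{3.6}$$

**Step 2.** We derive a descent inequality. Fix $b\in\mathcal D$ and run the algorithm with $\tilde b=b$. Put $x^*:=\Phi(b)$, $g:=A_1x^*$, $h_n:=A_1x_n-g$, $z_n:=x_n-\lambda_nA_1x_n$, and

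$$a_n:=\|x_n-x^*\|^2,\qquad d_n:=\|y_n-x^*\|,\qquad r_n:=\|z_n-y_n\|+\|Ay_n-b\|,$$

$$s_n:=\langle g,y_n-x^*\rangle,\qquad t_n:=\langle\theta'(x^*),y_n-x^*\rangle.$$

Below, $n$ is large and $c_1,c_2$ are constants independent of $n$. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ and the bound $\lambda_n\le\alpha$ give

$$\begin{aligned}\|z_n-x^*\|^2&\le\|x_n-x^*-\lambda_nh_n\|^2-2\lambda_n\langle g,z_n-x^*\rangle\\&\le a_n-\alpha\lambda_n\|h_n\|^2-2\lambda_ns_n+2\lambda_n\|g\|r_n.\end{aligned}$$

Since $y_n\in K$, (3.4) bounds the negative part of $s_n$ by $\varepsilon_n^2(1+d_n)+W_{k_n}r_n$. Moreover, by (3.6),

$$2\lambda_n(W_{k_n}+\|g\|)r_n\le\kappa r_n^2+\kappa^{-1}(1+\|g\|)^2\alpha_n\varepsilon_n.$$

Put $E_n:=\lambda_n(\alpha\|h_n\|^2+2s_n^+)+\kappa r_n^2$. Lemma 2.1 now yields

$$d_n^2\le a_n-E_n+c_1\alpha_n\varepsilon_n(1+d_n^2).$$

Strong monotonicity and Lipschitz continuity of $\theta'$ give

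$$a_{n+1}\le d_n^2-2\mu\alpha_n(\beta d_n^2+t_n)+c_2\alpha_n^2(1+d_n^2).$$

As $c_1\varepsilon_n+c_2\alpha_n\le\mu\beta$ for large $n$, it follows that

$$\frac{a_{n+1}-a_n}{\alpha_n}+\frac{E_n}{\alpha_n}+\mu\beta d_n^2+2\mu t_n\le c_1\varepsilon_n+c_2\alpha_n.\tag{3.7}$$

**Step 3.** For each $\rho>0$ there is $\xi>0$ such that

$$a_{n+1}\le\max\{\rho,\ a_n-\xi\alpha_n\}\quad\text{for large }n.\tag{3.8}$$

Indeed, otherwise there is a subsequence along which $a_{n+1}>\rho$ and $\liminf(a_{n+1}-a_n)/\alpha_n\ge0$. We work along this subsequence. By (3.7),

$$\limsup\big(E_n/\alpha_n+\mu\beta d_n^2+2\mu t_n\big)\le0.\tag{3.9}$$

Since $|t_n|\le\|\theta'(x^*)\|d_n$, both $d_n$ and $E_n/\alpha_n$ are bounded. As $\alpha_n/\lambda_n\to0$, we get $h_n\to0$, $s_n^+\to0$ and $r_n\to0$. Consequently $x_n-y_n\to0$.

Let $y$ be a weak cluster point of $y_n$. Then $y\in S_b$ and $\langle g,y-x^*\rangle\le0$. Along the corresponding indices, $x_n\rightharpoonup y$ and $A_1x_n\to g$, so

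$$\alpha\|A_1x_n-A_1y\|^2\le\langle A_1x_n-A_1y,x_n-y\rangle\to0.$$

Thus $A_1y=g$. For $x\in S_b$ it follows that

$$\langle A_1y,x-y\rangle=\langle g,x-x^*\rangle+\langle g,x^*-y\rangle\ge0.$$

Hence $y\in M_b$, and so $\langle\theta'(x^*),y-x^*\rangle\ge0$. This shows that $\liminf t_n\ge0$. By (3.9), $d_n\to0$, and therefore $a_{n+1}\to0$. This contradicts $a_{n+1}>\rho$.

**Step 4.** Properties (a) and (b) hold. Indeed, (3.8) and $\sum\alpha_n=\infty$ imply that $a_n\le\rho$ eventually, for every $\rho>0$. This is (a).

Next, $\|T_{\tilde b}z-T_bz\|\le\gamma\|A\|\|\tilde b-b\|$ for all $z$. By Proposition 2.1(iii) and induction,

$$\|x_n(\tilde b)-x_n(b)\|\le n\gamma\|A\|\,\|\tilde b-b\|,$$

as for the projected Landweber method [19, Theorem 4.2]. Together with (a), this gives (b). $\square$

In cases (i) and (ii) one may take $k_n=\lfloor(n+1)^{1/6}\rfloor$. In case (iii) the sequence $\{\varepsilon_n\}$ comes from compactness and is not explicit.

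**Remark 3.2.** Under the hypotheses of Theorem ZWY, including $\|x_n-y_n\|=o(\lambda_n)$, we have

$$x_{n+1}-x_n=-\alpha_n\big(\mu\theta'(\Phi(b))+o(1)\big).$$

Since $\{x_n\}$ converges and $\sum\alpha_n=\infty$, this forces $\theta'(\Phi(b))=0$. Thus $b$ must be the image under $A$ of the unconstrained minimizer of $\theta$.

## 4 Applications to constrained pseudoinverse

**Definition 4.1.** The pair $(A,K)$ is *hierarchically regularizable* if $\Phi$ is regularizable for all $A_1$ and $\theta$ as in Problem I.

If $A$ is injective on $K$, then $\Phi(b)$ is the only point of $S_b$, whatever $A_1$ is. Such a pair is hierarchically regularizable by Theorem 3.2(i).

**Theorem 4.1.** The pair $(A,H)$ is hierarchically regularizable if and only if $A$ is injective or has closed range.

**Proof.** Sufficiency follows from the preceding observation and Theorem 3.2(ii). If the range is not closed, there are unit vectors $v_j\in N(A)^\perp$ with $Av_j\to0$. They cannot converge strongly, since the limit would be a unit vector in $N(A)\cap N(A)^\perp$. If $A$ is also noninjective, Theorem 3.1 applies. $\square$

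For the next two statements, $H=L^2(\Omega,\nu)$ with $\nu$ $\sigma$-finite, and $K=\{x\in H:x\ge0\}$.

**Lemma 4.1.** If $A$ has finite rank, then $A(K)$ is a countable union of polytopes.

**Proof.** Write $Ax=\int ax\,d\nu$ with $a\in L^2(\Omega,\nu;\mathbf R^m)$. For $x\in K$, consider the subspace

$$V_x:=\{Av:|v|\le tx\text{ for some }t>0\}.$$

It contains $Ax$. It has a basis $Av_1,\dots,Av_d$ with $|v_i|\le x$, and then $Ax\pm Av_i\in A(K)$. So $Ax$ belongs to the interior of $A(K)\cap V_x$ relative to $V_x$. This interior is a countable union of polytopes. It remains to show that there are only countably many subspaces $V_x$.

A vector $y$ is orthogonal to $V_x$ exactly when $a\cdot y=0$ almost everywhere on $\{x>0\}$; for necessity, take $v=x\operatorname{sign}(a\cdot y)$. Thus $V_x$ is the smallest subspace that contains $a(\omega)$ for almost all $\omega\in\{x>0\}$.

Let $\pi$ be the finite measure $|a|^2\nu$. For each proper subspace $V$ of $V_x$, the set $\{a\in V_x\setminus V\}$ has positive $\pi$-measure. Suppose $d=\dim V_x\ge1$. By Fubini's theorem, the tuples $(\omega_1,\dots,\omega_d)$ for which $a(\omega_1),\dots,a(\omega_d)$ is a basis of $V_x$ form a set of positive $\pi^{\otimes d}$-measure. Distinct subspaces of dimension $d$ give disjoint sets, so there are only countably many of them. $\square$

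**Theorem 4.2.** Let $A$ be compact. Then $(A,K)$ is hierarchically regularizable if and only if $A$ is injective or has finite rank.

**Proof.** Sufficiency follows from the observation after Definition 4.1, Lemma 4.1 and Theorem 3.2(iii).

Conversely, suppose that $0\ne e\in N(A)$ and that the rank is infinite. Then $Ae^+=Ae^-$, so $A$ is not injective on $K$. Take an orthonormal sequence $v_j\in N(A)^\perp$, and pass to a subsequence along which $Av_j^+$ and $Av_j^-$ converge. Since $Qv_j^+-Qv_j^-=v_j$, one of the sequences $Qv_j^\pm$ does not converge. Theorem 3.1 applies. $\square$

The geometry of the constraint can cause the same failure in finite dimension.

**Theorem 4.3.** Let $B\subset\mathbf R^m$ be nonempty, compact and convex. Every pair $(A,K)$ with $G=\mathbf R^m$ and $A(K)=B$ is hierarchically regularizable if and only if $B$ has at most countably many extreme points.

**Proof.** The set $B$ is the convex hull of its extreme points. If these are countable, Theorem 3.2(iii) applies.

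Otherwise they form an uncountable $G_\delta$ set. Every such set contains a homeomorphic copy $\{b_\sigma\}$ of $\mathcal C$ [20, Section 6]. Let

$$H=\mathbf R^m\times\mathbf R^2,\qquad A(b,s,t)=b,\qquad A_1\equiv(0,0,1).$$

For finite $\sigma$, put $p_\sigma:=(b_\sigma,(-1)^{|\sigma|},-2^{-|\sigma|})$. Let $Z$ be the closure of the set formed by these points and $B\times\{(0,0)\}$. Then $K:=\operatorname{conv}Z$ is compact, and $A(K)=B=\mathcal D$.

Fix a finite $\sigma$. Since $b_\sigma$ is extreme, $S_{b_\sigma}$ is the convex hull of $Z\cap A^{-1}(b_\sigma)$. Every finite $\tau\ne\sigma$ close enough to $\sigma$ has $|\tau|>|\sigma|$. So all points of $Z\cap A^{-1}(b_\sigma)$ other than $p_\sigma$ have $t\ge-2^{-|\sigma|-1}$. Hence $M_{b_\sigma}=\{p_\sigma\}$, and Lemma 2.3 applies with $\ell(b,s,t)=s$. $\square$

The set $C$ in Theorem 3.1 was built from $A$ and $K$. We finish with penalties that are fixed in advance, and we allow them to be nonsmooth.

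**Definition 4.2.** Let $K=H$, and let $f:H\to(-\infty,\infty]$ be convex and lower semicontinuous. For $b\in A(H)$, let $M_b$ be the set of minimizers of $f$ on $S_b$ at which $f$ is finite. Put $\mathcal D:=\{b:M_b\ne\emptyset\}$, and let $\Phi(b)$ be the minimizer of $\theta$ on $M_b$.

When $\nabla f$ is inverse strongly monotone, this is Problem I with $A_1=\nabla f$.

**Theorem 4.4.** Let $\Omega\subset\mathbf R^d$ be bounded and open, and let $A$ be compact on $L^2(\Omega)$ with $0<\dim N(A)<\infty$. Let $f(x)=\int_\Omega\varphi(x)$, where $\varphi:\mathbf R\to\mathbf R$ is convex and $\varphi'(t)=\operatorname{sign}t$ for $|t|>1$. Then no selection is weakly regularizable.

This covers the $L^1$ norm and the Huber functional. The gradient of the latter is a metric projection, so it is admissible in Problem I.

**Proof.** The function $f$ is continuous, and it is coercive on each coset of $N(A)$. Hence $\mathcal D=A(H)$. Let $\mathbf n=(n_1,\dots,n_m)$ be an orthonormal basis of $N(A)$, and put $h:=1+|\mathbf n|$.

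**Step 1.** We construct the data. Choose a measurable set $E$ with $e:=\int_E\mathbf n\ne0$. Repeated halving by Proposition 2.2 gives disjoint sets $E_1,E_2,\ldots\subset E$ with $\int_{E_i}\mathbf n=2^{-i}e$.

The same proposition gives a $\pm1$-valued function $r$ on $F:=\Omega\setminus\bigcup_iE_i$ with $\int_Fr\mathbf n=0$. By recursion on $j$, it also gives $\pm1$-valued functions $r_{ij}$ on $E_i$ with

$$\int_{E_i}r_{ij}\mathbf n=\int_{E_i}r_{ij}h\mathbf n=0,\qquad\int_{E_i}r_{ij}r_{ij'}h^2=0\quad(j'<j).$$

The functions $u_{ij}:=2hr_{ij}\mathbf 1_{E_i}$ are orthogonal to each other and to $N(A)$. Let $x_\emptyset$ equal $rh$ on $F$ and $(-1)^ih$ on $E_i$, and put

$$x_\sigma:=x_\emptyset+\sum_iu_{i,\sigma(i)},\qquad b_\sigma:=Ax_\sigma.$$

Then $h\le|x_\sigma|\le3h$. The coefficient of $u_{ij}$ depends only on $\sigma\cap\{1,\dots,j\}$, so $\sigma\mapsto x_\sigma$ is weakly continuous. Since $A$ is compact, $\sigma\mapsto b_\sigma$ is continuous.

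**Step 2.** The minimizers detect the parity of $\sigma$. Indeed, let $|\sigma|=k<\infty$. On $E_i$, the sign of $x_\sigma$ is $r_{i,\sigma(i)}$ for $i\le k$ and $(-1)^i$ for $i>k$. Hence

$$s:=\int_\Omega\operatorname{sign}(x_\sigma)\,\mathbf n=\sum_{i>k}\Big(-\frac12\Big)^ie=-\frac13\Big(-\frac12\Big)^ke.$$

Since $|x_\sigma|\ge1+|\mathbf n|$, the convex function $J(t):=f(x_\sigma+t\cdot\mathbf n)$ equals $J(0)+s\cdot t$ for $|t|\le1$. Every minimizer $t$ of $J$ therefore satisfies

$$s\cdot t\le J(t)-J(0)\le-|s|,$$

that is, $(-1)^ke\cdot t\ge|e|$. The function $\ell(x):=\langle e\cdot\mathbf n,x-x_\emptyset\rangle$ takes the value $e\cdot t$ at $x_\sigma+t\cdot\mathbf n$. Lemma 2.3 applies. $\square$

Chan and Shen [21] observed that total variation inpainting joins a bar across a gap only when the bar is thick enough compared with the gap. We let the thickness oscillate in thin layers beside the hole. The uniqueness argument uses rotated gradients of Lipschitz functions, a device from the planar least gradient problem (cf. [22]).

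**Theorem 4.5.** Let $\Omega=(-3,3)^2$ and $E=[-1,1]\times[-2,2]$. Let $A$ be any bounded operator on $L^2(\Omega)$ whose null space consists of the functions vanishing outside $E$, for example restriction to $\Omega\setminus E$. Let $f(x)=|Dx|(\Omega)$ be the isotropic total variation. Then no selection is weakly regularizable.

**Proof.**

**Step 1.** We construct the data. For $0<r<2$, put

$$h_\sigma(r):=1+\tfrac12\big(-\tfrac12\big)^{|\{j\in\sigma\,:\,2^{-j}>r\}|}\in[3/4,3/2].$$

Let $x_\sigma$ be the indicator function of $\{(s,t):1<|s|<3,\ |t|<h_\sigma(|s|-1)\}$, and put $b_\sigma:=Ax_\sigma$. If $\sigma$ and $\tau$ agree on $\{1,\dots,m\}$, then $h_\sigma(r)=h_\tau(r)$ for $r\ge2^{-m}$. So $\sigma\mapsto b_\sigma$ is continuous.

The variation of $h_\sigma$ is at most $3/2$, so $f(x_\sigma)<\infty$. Truncation to $[0,1]$ preserves $S_{b_\sigma}$ and does not increase $f$. Weak lower semicontinuity then gives $b_\sigma\in\mathcal D$.

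**Step 2.** Let $\sigma$ be finite, and put $h:=1+\frac12(-\frac12)^{|\sigma|}$ and $\Pi:=[-1,1]\times[-h,h]$. Then $M_{b_\sigma}=\{v\}$, where

$$v:=x_\sigma+\mathbf 1_\Pi\ \text{ if }|\sigma|\text{ is even},\qquad v:=x_\sigma\ \text{ if }|\sigma|\text{ is odd}.$$

Indeed, $h>1$ in the first case and $h<1$ in the second. In both cases, the restriction of $Dv$ to $E$ is length measure on the union $\Gamma$ of the two shorter sides of $\Pi$, multiplied by a unit normal field $\zeta$ that is constant on each side.

Near each of these sides, let $\psi$ be the affine function that vanishes at its midpoint and satisfies $\nabla^\perp\psi:=(\partial_t\psi,-\partial_s\psi)=\zeta$. For $q,q'\in\Gamma$ we have $|\psi(q)-\psi(q')|\le|q-q'|$. The inequality is strict if the points lie on different sides, because the sides are shorter than the distance between them.

Fix $p\notin\Gamma$. Then $\psi(q)-\psi(q')<|q-p|+|p-q'|$ for all $q,q'\in\Gamma$. By compactness, there is a number $c$ with $|\psi(q)-c|<|q-p|$ on $\Gamma$. Consequently, the function equal to $\psi$ on a small neighbourhood of $\Gamma$ and to $c$ on a small disc about $p$ is $1$-Lipschitz.

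Extend this function to the plane with the same Lipschitz constant, mollify it with a radial kernel of small support, and apply $\nabla^\perp$. The result is a smooth divergence-free field $z$ such that $|z|\le1$, $z=\zeta$ on $\Gamma$, and $z=0$ on an open disc $U\ni p$.

Let $x\in S_{b_\sigma}$ have finite total variation. Since $x-v$ is supported in the compact set $E$, we have $\int_Ez\cdot D(x-v)=0$. Therefore

$$|Dv|(E)=\int_Ez\cdot Dv=\int_Ez\cdot Dx\le|Dx|(E\setminus U).$$

As $Dx=Dv$ outside $E$, the function $v$ is a minimizer, and every minimizer $x$ has $|Dx|(E\cap U)=0$. Since $p$ was arbitrary, $D(x-v)$ vanishes on the connected open set $\Omega\setminus\Gamma$. Thus $x-v$ is constant, and so it is zero.

Lemma 2.3 now applies with $\ell(x)=\int_{[-1/2,1/2]^2}x-\frac12$. $\square$

The discrete $\ell^1$ penalty behaves differently from the $L^1$ penalty.

**Theorem 4.6.** Let $K=H$, and assume one of the following:

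- (i) $H=\ell^2$ and $f(x)=\sum_iw_i|x_i|$ with $w_i\ge0$;
- (ii) $f(x)=\|Bx-z\|^2$, where $B$ is a bounded linear operator from $H$ into a Hilbert space and $z$ is fixed.

Then $\Phi$ is regularizable for every bounded linear $A$ and every $\theta$ as in Problem I.

**Proof.** Suppose that $x^k\rightharpoonup x$, $\sup_kf(x^k)<\infty$ and $f(x+v)<\infty$. Then

$$f(x^k+v)-f(x^k)\to f(x+v)-f(x).$$

In case (i) this is dominated convergence, because $f(v)<\infty$. In case (ii) the difference is a continuous affine function of $x^k$. It follows that the sets

$$Z_j:=\{x:f(x)\le j\ \text{ and }\ f(x)\le f(x+v)\text{ for all }v\in N(A)\}$$

are weakly sequentially closed.

Given $\tilde b$ and $\delta$, let $j$ be the least positive integer for which some $x\in Z_j$ satisfies $\|x\|\le j$ and $\|Ax-\tilde b\|\le\delta$. Let $R_\delta\tilde b$ be a minimizer of $\theta$ on $\{x\in Z_j:\|Ax-\tilde b\|\le\delta\}$. If there is no such $j$, put $R_\delta\tilde b:=0$.

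Let $b\in\mathcal D$ and $\|b_k-b\|\le\delta_k\to0$. Let $j^*$ be the least positive integer $j$ for which $Z_j\cap S_b$ contains a point of norm at most $j$. The integer chosen for $(b_k,\delta_k)$ is at most $j^*$. By weak sequential compactness, it equals $j^*$ for large $k$.

Since $f$ is constant on $M_b$, we have $\Phi(b)\in Z_{j^*}$. Thus $x^k:=R_{\delta_k}b_k$ satisfies $\theta(x^k)\le\theta(\Phi(b))$ for large $k$. The sequence is therefore bounded, and its weak cluster points lie in $M_b$ and minimize $\theta$ there. So $x^k\rightharpoonup\Phi(b)$, and strong convexity gives

$$\tfrac\beta2\|x^k-\Phi(b)\|^2\le-\langle\theta'(\Phi(b)),x^k-\Phi(b)\rangle\to0.\qquad\square$$

**Remark 4.1.** For every penalty in Definition 4.2, one more measured number removes the obstruction. Suppose that $\min_{S_b}f$ is also known within $\delta$, with measured value $\tilde m$. Minimize $\theta$ subject to $\|Ax-\tilde b\|\le\delta$ and $f(x)\le\tilde m+\delta$. The point $\Phi(b)$ is feasible, and all weak cluster points of the minimizers lie in $M_b$. The last paragraph of the preceding proof then gives strong convergence to $\Phi(b)$.
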